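# Ordering by Finite Size Effects in Separable Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

PACS: 87.30, 05.20

## Abstract

We locate the ordering transition of separable recurrent networks with sequential dynamics, without assuming detailed balance. The network has $N$ neurons and $p=o(N)$ patterns, coupled by a matrix $A$ of bounded norm. For the classes below, the transition lies at the positive part of
$$\sup_{\tau>0}\ \frac1{2\tau}\log\Big[\frac1N{\rm Tr}\,e^{\tau A}e^{\tau A^\dagger}\Big].$$
This temperature $T_c$ can exceed the mean-field value by an amount of order one.

For Gaussian patterns we prove that the stationary order parameter is $(1-T/T_c)_++o(1)$. This holds for every $A$ if $p=N^{o(1)}$, and otherwise under a homogeneity condition, which includes a polylogarithmic lower bound on $p$. For binary patterns we prove the same law up to a factor six, under the homogeneity condition, when $A$ is non-negative or describes long sequences. Such networks can be ordered even though every solution of their mean-field laws tends to zero. For binary patterns stored in chains, with $p\ge(\log N)^{1000}$, we also find the threshold at which a linearly stable memory is lost in a time of order $\log(N/p)$.

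## 1 Introduction

The theory of recurrent networks that grew out of [1, 2] distinguishes two regimes. Near saturation, the patterns that are not being retrieved generate a macroscopic noise. Away from saturation, the overlaps obey closed deterministic laws [3, 4], and the phase diagram is read off from the attractors of these laws. Castellanos, Coolen and Viana [5] calculated the leading corrections to these laws for fixed $p$: thermal fluctuations and frozen corrections, both of order $N^{-1/2}$. They observed that their non-equilibrium example, whose matrix $A$ is a $2\times2$ Jordan block, needed larger systems than their symmetric examples before theory and simulation agreed.

The purpose of this paper is to determine what happens to such networks when $p$ is allowed to grow. A non-normal matrix can amplify a perturbation by a factor exponential in $p$ before it decays. Finite size effects can then become macroscopic while $p/N$ is still negligible. We prove, for broad classes of networks, that they create an ordered stationary phase, and we find its boundary.

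The mechanism has a long history. Noise-sustained structures in convectively unstable media go back to Deissler [6], and transient amplification is treated at length in [7]. Amplification along feed-forward neural chains is studied in [8], and recent related work includes [9, 10]. Ahmadian, Fumarola and Miller [11] found that the spectrum of a structured matrix with random perturbations is governed by a normalised Hilbert–Schmidt norm of its resolvent. Our $T_c$ is a time-domain relative of their linear criterion.

At extensive load, networks that store sequences have been analysed by dynamical mean-field theory [12] and by random matrix methods [13]. Aguilera and De Martino [14] recently used a generating functional to show that, for orthogonal $A$, some limit cycles are unstable at every positive load. For Gaussian patterns and fixed $p$, the relation between the gain and an eigenvalue of $A$ is familiar from low-rank network theory [15]. To our knowledge, none of these works determines the stationary transition of the nonlinear stochastic network for non-normal $A$.

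The main difficulty is that a linear instability does not decide the stationary state. The nonlinearity might cancel the amplified noise, or hold it at a vanishing amplitude. Without detailed balance there is no free energy with which to exclude this. We exclude it by a counting argument: the nonlinearity carries too little information to cancel the noise. The idea is akin to the data-rate theorems of control theory [16]. It needs no knowledge of the attractors of the mean-field laws.

## 2 Macroscopic Laws and Their Corrections

### 2.1 Model Definitions and Main Results

We use the model of [5] with zero thresholds. Neuron $\sigma_i\in\{-1,1\}$ flips at rate
$$w_i=\tfrac12[1-\sigma_i\tanh\beta h_i],\qquad h_i=\sum_jJ_{ij}\sigma_j,\qquad J_{ij}=\frac{1-\Delta\delta_{ij}}N\,\xi_i\cdot A\xi_j .$$
Here $\Delta\in\{0,1\}$, and $T=1/\beta>0$ is fixed. The components of the vectors $\xi_i\in\mathbb R^p$ are independent. They are either all uniform on $\{-1,1\}$ (*binary patterns*) or all standard normal (*Gaussian patterns*). Averages over one such vector are written $\langle\cdot\rangle$.

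We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The real matrix $A$ may depend on $N$, with $\|A\|\le a$ for a fixed $a>0$. Throughout,
$$\alpha=p/N\to0,\qquad L=\log(1/\alpha).$$

Let $m=N^{-1}\sum_i\xi_i\sigma_i$ be the overlap vector, and put $x=Am$. The mean-field laws are
$$\dot y=-y+F(Ay),\qquad F(x)=\langle\xi\tanh\beta\xi\cdot x\rangle. \tag{1}$$
The order parameter and the gain are
$$q(x)=\langle\tanh^2\beta\xi\cdot x\rangle,\qquad \chi(x)=\beta[1-q(x)].$$
On bounded sets $q$ is comparable to $|x|^2$, and $\chi$ is bounded below, uniformly in $p$. For any times $t_N$ with $t_N/L\to\infty$, and any initial distribution, we define
$$\bar q=\mathbb E\,\frac1{t_N}\int_0^{t_N}q(x(s))\,ds .$$
The expectation is over the dynamics, with the patterns fixed. The stationary average of $q$ is a special case.

Our critical temperature is
$$T_c=\Big(\sup_{\tau>0}\frac1{2\tau}\log\big[N^{-1}\|e^{\tau A}\|_2^2\big]\Big)_+ . \tag{2}$$
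It has a direct meaning in the theory of [5], whose propagator at the paramagnetic state is $e^{t(\beta A-I)}$. We have $T<T_c$ exactly when this propagator amplifies isotropic noise, of variance $1/N$ per pattern, to total variance greater than one.

The homogeneity of the amplification is measured by
$$\Lambda=\max\Big\{L,\ \sup_{0\le\tau\le L^2}\frac{p\,\|e^{\tau A}\|^2}{\|e^{\tau A}\|_2^2}\Big\}.$$
Let $\omega$ be the largest eigenvalue of $\frac12(A+A^\dagger)$. We use three conditions.

- **(H)** $\log\Lambda=o(L)$ and $p\ge(\Lambda\log N)^{300}$.
- **(P)** All entries of $A$ are non-negative.
- **(W)** For each fixed $R$ and all large $N$, $\|e^{\tau A}\|\ge\Lambda^{-1}e^{\omega\tau}$ for $0\le\tau\le RL$.

If $A$ is a direct sum of copies of any $\ell\times\ell$ matrix, then $\Lambda\le\max(L,\ell)$. Section 5 verifies (H) for sequences of any length once $p\ge(\log N)^{1000}$, and (W) for long sequences. The exponents have not been optimised.

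The following statements hold on a set of patterns whose probability tends to one, uniformly in the initial distribution. We read $(1-T/0)_+$ as zero.

**Theorem 1 (Gaussian patterns).** *Assume either $\log p=o(\log N)$ or (H). Then*
$$\bar q=(1-T/T_c)_++o(1).$$

**Theorem 2 (binary patterns).** *Assume (H), and either (P) or (W). Then*
$$(1-T/T_c)_+-o(1)\ \le\ \bar q\ \le\ 6\,(1-T/T_c)_++o(1).$$

In both cases, therefore, the stationary state undergoes a continuous transition at $T_c$.

Constants $c,C>0$ may depend on $T$, $a$ and other fixed parameters, but not on $N$ or $p$. By passing to subsequences we may assume that $T_c$ converges. Since $\Lambda\le\max(L,p)$, both theorems have $\log\Lambda=o(L)$, which we assume from now on.

### 2.2 Frozen Corrections

Put $\zeta_N(x)=N^{-1}\sum_i\xi_i\tanh\beta\xi_i\cdot x-F(x)$.

**Lemma 1.** *With probability tending to one, the patterns satisfy:*

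1. *$N^{-1}\sum_i\xi_i\xi_i^\dagger\le2I$ and $\max_i|\xi_i|^2\le12pL$;*
2. *$\sum_iw_i(\sigma)\,\xi_i\xi_i^\dagger\ge cNI$ for every $\sigma$;*
3. *$|\zeta_N(x)-\zeta_N(x')|\le C\sqrt{\alpha L}\,|x-x'|+C\alpha$ whenever $|x|,|x'|\le2a$.*

*Proof.* Item 1 follows from the standard bounds on sub-Gaussian sample covariances and $\chi^2$ tails [17], since $pL\ge\log N$. It implies $|m|\le2$, $|J_{ii}|\le C\alpha L$ and $N^{-1}\sum_ih_i^2\le C$.

For item 2, the Paley–Zygmund inequality gives $\langle\min(|\xi\cdot v|,1)\rangle\ge3/32$ for unit vectors $v$. Hoeffding's inequality on a net of fixed mesh, together with item 1, gives $N^{-1}\sum_i\min(|\xi_i\cdot v|,1)\ge1/20$ for all unit $v$. All but $N/40$ neurons have $|h_i|\le C$, and hence $w_i\ge c$. Apply Cauchy–Schwarz to the sum over those neurons.

For item 3, take an $\alpha$-net of the ball, with $e^{CpL}$ points, and a $\frac12$-net of unit vectors $v$. The variable $(\xi\cdot v)(\tanh\beta\xi\cdot x-\tanh\beta\xi\cdot x')$ has sub-exponential norm at most $C|x-x'|$. By Bernstein's inequality, its empirical mean deviates by more than $C_1\sqrt{\alpha L}|x-x'|$ with probability at most $2e^{-cC_1^2pL}$. For large $C_1$ we can take a union bound over the nets. Finally, $\zeta_N$ is $C$-Lipschitz by item 1. ∎

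We fix such patterns. The overlaps then obey
$$dm=[-m+F(x)+\zeta]\,ds+dM,\qquad \zeta=\zeta_N(x)+O(\alpha L),\qquad|\zeta|\le C\sqrt{\alpha L}. \tag{3}$$
The term $O(\alpha L)$ accounts for the self-interactions. The process $M$ is a martingale of finite variation with $M(0)=0$. It jumps by $\pm2\xi_i/N$ at rate $w_i$.

### 2.3 Thermal Fluctuations

Divide $[0,L^2]$ into *blocks* of length $d=\Lambda^{-96}$, the last possibly shorter. Let $\Omega$ be the event that

- $|M(s)|\le L^2\sqrt\alpha$ for all $s\le L^2$, and
- on each block, $M$ stays within $\Lambda^{-12}\sqrt\alpha$ of its value at the start of that block.

Doob's inequality bounds the failure probability of the first requirement by $C/L^2$. On a block, the quadratic variation of $M$ is at most $C\alpha L/N$ times a Poisson variable of mean $Nd\ge1$. The Burkholder–Davis–Gundy inequality, which is dimension-free, bounds the fourth moment of the maximal increment by $C(\alpha Ld)^2$. The second requirement thus fails with probability at most $CL^4d^{1/2}$. Hence $\mathbb P(\Omega)\to1$, uniformly in the initial state.

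Let $y$ solve (1) with $y(s_0)=m(s_0)$. Since $|F|\le1$, we have $|y|\le2$. On $\Omega$, Gronwall's inequality gives
$$|m(s)-y(s)|\le CL^2\sqrt\alpha\,e^{C(s-s_0)},\qquad s_0\le s\le L^2. \tag{4}$$
If $s_0$ is the start of a block and $s$ lies in that block, the bound improves to $C\Lambda^{-12}\sqrt\alpha$.

We also need to know that the noise cannot be small.

**Lemma 2.** *Assume (H). Let $W=M$, or let $W=M-M'$ for two independent runs of the same network. Let $Q(s)$, $s\le t\le L^2$, be a deterministic continuous matrix function with $\|Q\|\le1$ and $\int_0^t\|Q\|_2^2\,ds\ge c_1p/\Lambda$. Put $X(s)=\int_0^sQ\,dW$. Then, except with probability $2\exp(-c\sqrt p/\Lambda^8)$,*
$$\sup_{s\le t}|X(s)|\le\Lambda^2\sqrt\alpha\qquad\text{and}\qquad|X(t)|^2\ge c\alpha/\Lambda .$$

*Proof.* Write $|X|^2=V+Z$, where $V$ is the compensator and $Z$ is a martingale. Items 1 and 2 of Lemma 1 give $2z\le V(t)\le C\alpha\Lambda^2$, where $z=c\alpha/\Lambda$.

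Stop when $|X|$ first exceeds $\Lambda^2\sqrt\alpha$. A jump $j$ of $X$ produces the jump $2X\cdot j+|j|^2$ of $Z$. By item 1, the stopped $Z$ therefore has jumps at most $b=C\Lambda^3\alpha/\sqrt N$, and predictable quadratic variation at most $v=C\Lambda^6\alpha/N$. Freedman's inequality [18] gives
$$\mathbb P(\sup|Z|\ge z)\le2e^{-z^2/2(v+bz)}\le2e^{-c\sqrt p/\Lambda^8}.$$
Outside this event the stopping never occurs, and $|X(t)|^2\ge z$. ∎

### 2.4 The Gain of the Network

Put $\kappa=1$ for Gaussian patterns and $\kappa=6$ for binary patterns, and let $g(x)=\beta[1-q(x)/\kappa]$.

**Lemma 3.** *We have $F(x)=G(x)x$, with $G$ diagonal. For Gaussian patterns $G=\chi I$. For binary patterns $0\le G_\mu\le g$ and $|G_\mu-\chi|\le Cx_\mu^2$.*

*Proof.* The Gaussian case is integration by parts. In the binary case, put $Y=\sum_{\nu\ne\mu}\xi_\nu x_\nu$, and let $U$ be independent and uniform on $[-1,1]$. Averaging over $\xi_\mu$ gives
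$$G_\mu=\beta\big\langle1-\tanh^2\beta(Ux_\mu+Y)\big\rangle .$$
Taylor's formula gives $|G_\mu-\chi|\le Cx_\mu^2$. Given their moduli, $Ux_\mu$ and $Y$ have the same sign with probability at least $\frac12$. By concavity,
$$\tanh^2\beta(|U||x_\mu|+|Y|)\ge U^2\tanh^2\beta(|x_\mu|+|Y|).$$
The average of the right side is at least $q/3$. ∎

Let $\Psi(t,s)$ be the propagator of $\dot u=[G(x(s))A-I]u$. For Gaussian patterns, and for binary patterns under (P),
$$\|\Psi(t,s)\|\le e^{s-t}\Big\|\exp\Big(A\int_s^tg\Big)\Big\| . \tag{5}$$
The first case is an equality. The second follows by comparing the time-ordered exponentials entry by entry.

Let $\lambda(A)$ be the largest real part of an eigenvalue of $A$. In these two cases, (5) shows that for $T>\lambda(A)$ *every solution of the mean-field laws (1) tends to zero*, for each $N$. On the other hand, letting $\tau\to\infty$ in (2) gives $T_c\ge\lambda(A)$. Whenever there is a gap between these two temperatures, the ordered phase in the gap is invisible to the mean-field laws.

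## 3 Upper Bounds on the Order Parameter

By the Markov property, it suffices to bound the time average of $q$ on $\Omega$ over intervals $[0,t_1]$ with $L\ll t_1\le L^2$.

### 3.1 Gaussian Patterns and Non-Negative Matrices

The definitions of $T_c$ and $\Lambda$ give
$$\sqrt\alpha\,\|e^{\tau A}\|\le\sqrt\Lambda\,e^{T_c\tau},\qquad\tau\le L^2. \tag{6}$$
Apply variation of constants to (3), and integrate the noise by parts, using $\|\partial_s\Psi\|\le C\|\Psi\|$. On $\Omega$ this gives
$$|m(t)|\le2\|\Psi(t,s_0)\|+CL^4\sqrt\alpha\max_{s_0\le s\le t}\|\Psi(t,s)\| . \tag{7}$$

Fix $T'>\max(T,\lim T_c)$, and fix $\gamma>0$ with $\gamma\le1-T_c/T'$ for large $N$. Define
$$V(t)=\int_0^t(T'g-1)\,ds .$$
Suppose that $V$ attains its minimum over $[0,t_1]$ at a time $t\ge L/\gamma$. Put $s_0=t-L/\gamma$. For $s\in[s_0,t]$ we have $\int_s^tg\le(t-s)/T'$. Thus (5) and (6) give
$$\sqrt\alpha\,\|\Psi(t,s)\|\le\min\big\{\sqrt\Lambda\,e^{-\gamma(t-s)},\ \sqrt\alpha\,e^{C(t-s)}\big\}\le e^{-cL}.$$
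They also give $\|\Psi(t,s_0)\|\le\sqrt\Lambda\,e^{-L/2}$.

By (7), $m(t)=o(1)$. The jumps of $m$ are $o(1)$, so $g=\beta-o(1)$ just before time $t$. Since $T'\beta>1$, the left derivative of $V$ at $t$ is positive. This contradicts minimality.

The minimum is therefore attained before time $L/\gamma$, and so $V(t_1)\ge-L/\gamma$. Equivalently,
$$\frac1{t_1}\int_0^{t_1}q\,ds\le\kappa\,(1-T/T')+o(1).$$
Letting $T'$ decrease proves the upper bound in Theorem 1, and in Theorem 2 under (P).

### 3.2 Matrices Satisfying (W)

The inequality $\|e^{\tau A}\|\le e^{\omega\tau}$ gives $T_c\le\omega_+$. Taking $\tau=RL$ in (2), conditions (W) and (H) give $T_c\ge\omega-1/(2R)-o(1)$. Hence $T_c=\omega_++o(1)$.

We use the classical Lyapunov function of absolute stability theory (see [19]),
$$\mathcal V(y)=T\langle\log\cosh\beta\xi\cdot Ay\rangle .$$
Along (1), with $h=\xi\cdot Ay$,
$$\dot{\mathcal V}=-\langle h\tanh\beta h\rangle+F\cdot AF .$$
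Bessel's inequality gives $|F|^2\le q$. Comparing power series gives $u\,{\rm artanh}\,u\ge u^2/(1-u^2/3)$. By Jensen's inequality,
$$\dot{\mathcal V}\le-\psi(q),\qquad\psi(q)=\frac{Tq}{1-q/3}-\omega_+q .$$

By (4), the integrated inequality holds for the finite network on each unit time interval, with error $o(1)$. The function $\mathcal V$ is bounded and $\psi$ is convex, so
$$\psi\Big(\frac1{t_1}\int_0^{t_1}q\,ds\Big)\le o(1).$$
The time average of $q$ is therefore at most $3(1-T/\omega_+)_++o(1)$. This completes the upper bounds.

## 4 Lower Bounds on the Order Parameter

### 4.1 The Network Cannot Sustain a Large Gain

Define the clock $\tau(s)=\int_0^s\chi(x(s'))\,ds'$.

**Proposition 4.** *Make the assumptions of Theorem 1 or Theorem 2. Fix $R,\delta,T'>0$. Suppose that $\tau_1=\tau_1(N)\le RL$ satisfies*
$$\sqrt\alpha\,\|e^{\tau_1A}\|\ge e^{T'\tau_1}. \tag{8}$$
*Then, uniformly in the initial state, the event*
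$$\mathcal E=\{T'\tau(s)\ge(1+\delta)s\ \text{ for all }s\text{ with }\tau(s)\le\tau_1\}$$
*has probability tending to zero.*

We first deduce the lower bounds. Fix $0<T'<T''<\lim T_c$, and put $R=1/(T''-T')$. By (2), some $\tau$ satisfies $\sqrt\alpha\|e^{\tau A}\|\ge e^{T''\tau}$. If $\tau\le RL$, take $\tau_1=\tau$. Otherwise choose an integer $j$ with $\tau_1=\tau/j\in[RL/2,RL]$. Submultiplicativity then gives $\|e^{\tau_1A}\|\ge e^{T''\tau_1}$. In either case (8) holds.

Put $V(s)=T'\tau(s)-(1+\delta)s$ and $R'=R/\inf\chi$, the infimum being over $|x|\le2a$. Call $s$ a *record time* if $V\ge V(s)$ throughout $[s,s+R'L]$. By Proposition 4 and the Markov property, each fixed $s$ is a record time with probability $o(1)$.

The function $U(s)=\min_{[s,\,t_N+R'L]}V$ is non-decreasing and $C$-Lipschitz. On $[0,t_N]$ it can increase only at record times. Also $U(0)\le0$ and $U(t_N)\ge V(t_N)-CL$. It follows that $\mathbb EV(t_N)\le o(t_N)$, that is,
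$$\bar q\ge1-(1+\delta)T/T'-o(1).$$
Letting $\delta\downarrow0$ and $T'\uparrow\lim T_c$ gives the lower bounds in Theorems 1 and 2.

To prove Proposition 4, choose $\tau_*\in[0,\tau_1]$ to maximise $e^{-T'\tau}\|e^{\tau A}\|$. Then (8) also holds for $\tau_*$, which forces $\tau_*\ge L/2a$. For a trajectory in $\mathcal E$, define $t$ by $\tau(t)=\tau_*$, and put
$$\Phi(s)=e^{s-t}\,e^{[\tau_*-\tau(s)]A},\qquad0\le s\le t .$$
This is the propagator of $\dot u=(\chi A-I)u$ from time $s$ to time $t$. The choice of $\tau_*$ and the definition of $\mathcal E$ give
$$cL\le t\le CL,\qquad\|\Phi(s)\|\le e^{-\delta s}\|\Phi(0)\|,\qquad\sqrt\alpha\,\|\Phi(0)\|\ge e^{\delta t}\ge e^{cL}. \tag{9}$$
The early noise is thus amplified far beyond the size of the state space, unless it is cancelled. Sections 4.2 and 4.3 exclude cancellation under (H). Section 4.4 treats the remaining Gaussian case.

### 4.2 Classes of Trajectories

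Put $\theta=\Lambda^{-3}$. The next lemma says that few data are needed to describe the nonlinearity to an accuracy below the noise level.

**Lemma 5.** *Assume (H). The trajectories in $\Omega$ can be divided into at most $\exp(C\Lambda^{116}\log N)$ classes with the following property. If $x,x',x^\circ$ belong to one class, then for all $s\le L^2$,*
$$F(x(s))-F(x'(s))=\tilde G(s)\,[x(s)-x'(s)]+e(s),\qquad|e(s)|\le C\theta^2\sqrt\alpha, \tag{10}$$
*where $\tilde G$ is diagonal and $\|\tilde G(s)-\chi(x^\circ(s))I\|\le C\theta^2$. For Gaussian patterns, $\tilde G=\chi(x^\circ)I$.*

*Proof.* Put $\eta=\theta^3\sqrt\alpha$ and $n=\lceil L\rceil$. Note that $\alpha\le\theta\eta$ for large $N$. We work on one block at a time.

*Approximation in time.* The $j$th derivative of $\tanh$ is bounded by $C^jj!$. Hölder's inequality and the sub-Gaussian moments of $\xi$ then give $\|D^jF\|\le(Cj^2)^j$ for $j\ge1$, uniformly in $p$.

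For a solution of (1), $y^{(n)}$ is a sum of $(n-1)!$ terms. Each term is a contraction of $n$ derivatives of the vector field, whose orders add up to $n-1$. The Taylor remainder of order $n$ on a block is therefore at most $(Cn^2d)^n\le\alpha$. By the block version of (4), $x(s)$ lies within $C\theta\eta$ of a vector polynomial $P(s)$ of degree less than $n$.

*The data.* Let $\mathcal I$ be the set of $\mu$ with $|x_\mu|>\theta$ at the start of the block. Then $|\mathcal I|\le C\theta^{-2}$. For $\mu\notin\mathcal I$ we have $|x_\mu|\le2\theta$ throughout the block. Consider the functions
$$\varphi_{x(s)}(k)=\langle\cos k\xi\cdot x(s)\rangle\quad(|k|\le L^2),\qquad x_\mu(s),\quad F_\mu(x(s))\quad(\mu\in\mathcal I). \tag{11}$$
With $\rho(k)=k/[2\beta\sinh(\pi k/2\beta)]$, Fourier inversion gives
$$\chi(x)=\int\rho(k)\varphi_x(k)\,dk,\qquad F_\mu(x)=\int\rho(k)\,\frac{\langle\xi_\mu\sin k\xi\cdot x\rangle}k\,dk . \tag{12}$$
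The part $|k|>L^2$ of $\rho$ has mass at most $\alpha$.

In (11), replace $x$ by $P$, and truncate the integrals (12) at $|k|=L^2$. Then expand the sines and cosines to order $J=n^5$. The remainder in this last step is at most $C(CL^2/\sqrt J)^{J-1}\le\alpha$. Each function in (11) is thus within $\eta$, in supremum norm, of a bounded polynomial in $(s,k)$. These polynomials lie in a fixed space of dimension at most $Cn^{11}$.

A ball of fixed radius in that space has an $\eta$-net with at most $\exp(CL^{12})$ elements. On each block we record $\mathcal I$ and, for each function in (11), the first net element within $2\eta$ of it. A class is the set of trajectories with the same data. There are at most $2\Lambda^{98}$ blocks, and $\exp(C\Lambda^{18}\log N)$ possibilities per block. This gives the stated count.

*Comparison within a class.* The functions (11) agree to within $4\eta$. By (12), the gains agree to within $C\eta$. For Gaussian patterns, (10) now follows from $F(x)=\chi(x)x$.

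For binary patterns and $\mu\in\mathcal I$, take $\tilde G_\mu=\chi(x^\circ)$. Then $|e_\mu|\le C\eta$, so these components contribute at most $C\eta/\theta$ to $|e|$.

For $\mu\notin\mathcal I$ and $|k|\le L^2$, we have $kx_\mu=o(1)$ and
$$\langle\xi_\mu\sin k\xi\cdot x\rangle=\tan(kx_\mu)\,\varphi_x(k).$$
Define the scalar function
$$f(z)=\int_{|k|\le L^2}\rho(k)\,\frac{\tan kz}k\,\varphi_{x^\circ}(k)\,dk .$$
Then $F_\mu(x)=f(x_\mu)+O(\eta|x_\mu|)$, and the same holds for $x'$. Moreover $f'(z)=\chi(x^\circ)+O(\theta^2)$ for $|z|\le2\theta$. The mean value theorem gives (10), and these components contribute at most $C\eta$ to $|e|$. ∎

### 4.3 Comparison of Two Runs

Fix the initial state. Let $\mathcal C$ be a class that contains a trajectory $x^\circ$ belonging to $\mathcal E$. Define $t$ and $\Phi$ from $x^\circ$. They are then deterministic and satisfy (9). Write $n_0=\|\Phi(0)\|$.

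Consider two independent runs from the given initial state, and suppose that both fall in $\mathcal C$. Put $u=m-m'$ and $W=M-M'$. By (3) and (10),
$$u(t)=\int_0^t\tilde\Psi(s)\,[e+\zeta-\zeta']\,ds+\int_0^t\tilde\Psi(s)\,dW(s). \tag{13}$$
Here $\tilde\Psi(s)$ is the propagator of $\tilde GA-I$ from $s$ to $t$, and the last integral is taken path by path. We claim that
$$\|\tilde\Psi(s)-\Phi(s)\|\le C\theta^2\Lambda^2\|\Phi(s)\| . \tag{14}$$
Let $\gamma=C\theta^2$ bound $\|\tilde G-\chi(x^\circ)I\|$. There are three cases.

- For Gaussian patterns, $\tilde\Psi=\Phi$.
- Under (P), expand in powers of $A$. The moduli of the entries of $\tilde\Psi-\Phi$ are bounded by the entries of $\Phi(s)[e^{\gamma(t-s)A}-I]$. This matrix has norm at most $C\gamma L\|\Phi(s)\|$.
- Under (W), expand in powers of $\tilde G-\chi(x^\circ)I$, and use $\|e^{\tau A}\|\le e^{\omega\tau}$. This gives
$$\|\tilde\Psi(s)-\Phi(s)\|\le(e^{\gamma at}-1)\,e^{s-t}e^{\omega[\tau_*-\tau(s)]}\le C\gamma L\Lambda\|\Phi(s)\| .$$

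This proves (14). In particular, $\|\tilde\Psi(s)\|\le2e^{-\delta s}n_0$.

We now estimate the terms of (13). The term containing $e$ is at most $C\theta^2\sqrt\alpha\,n_0$.

For the frozen corrections, (4) gives $|u(s)|\le\min\{4,CL^2\sqrt\alpha\,e^{Cs}\}$. By item 3 of Lemma 1, their contribution is at most
$$Cn_0\sqrt{\alpha L}\int_0^te^{-\delta s}\big(|u(s)|+\sqrt{\alpha L}\big)\,ds\le e^{-cL}\sqrt\alpha\,n_0 .$$

The derivative $\partial_s(\tilde\Psi-\Phi)$ also obeys a bound of the form (14). Integrating by parts, with vanishing boundary terms, gives
$$\Big|\int_0^t(\tilde\Psi-\Phi)\,dW\Big|\le C\theta^2\Lambda^4\sqrt\alpha\,n_0 .$$

Finally, $|u(t)|\le4\le4e^{-cL}\sqrt\alpha\,n_0$ by (9). With $Q=\Phi/n_0$, equation (13) therefore forces
$$\Big|\int_0^tQ\,dW\Big|\le C\Lambda^{-2}\sqrt\alpha . \tag{15}$$

We have $\|Q\|\le1$ by (9). For $s\le1$ we also have $\|Q(s)\|\ge c$, and hence $\|Q(s)\|_2^2\ge cp/\Lambda$. Lemma 2 now shows that (15) has probability at most $2\exp(-c\sqrt p/\Lambda^8)$. Since the two runs are independent, this is a bound on $\mathbb P(\mathcal C)^2$. Summing over the classes that meet $\mathcal E$,
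$$\mathbb P(\mathcal E)\le\mathbb P(\Omega^c)+2\exp\big(C\Lambda^{116}\log N-c\sqrt p/\Lambda^8\big)\to0 .$$
This proves Proposition 4 under (H).

### 4.4 Gaussian Patterns with $\log p=o(\log N)$

Here $L\sim\log N$ and $\sqrt\alpha=N^{-1/2+o(1)}$. The gain is a scalar, so one amplified direction is enough.

Choose a unit vector $v$ with $|e^{\tau_*A^\dagger}v|=\|e^{\tau_*A}\|$, and put
$$b(s)=e^s\,e^{[\tau_*-\tau(s)]A^\dagger}v\,/\,\|e^{\tau_*A}\| .$$
The vector $b(0)$ is a deterministic unit vector, and $|\dot b|\le C|b|$. On $\mathcal E$, equation (3) and the bounds (9) give $|b(s)|\le e^{-\delta s}$ for $s\le t$, and
$$b(0)\cdot m(0)+\int_0^tb\cdot(\zeta\,ds+dM)=\frac{v\cdot m(t)}{\|\Phi(0)\|}=O(N^{-1/2-c}). \tag{16}$$

Put $s_1=\gamma\log N$, with $\gamma>0$ fixed and small. On $\mathcal E\cap\Omega$ we have $s_1\le t$. Integration by parts bounds the part of the integral beyond $s_1$ by $N^{-1/2-\delta\gamma+o(1)}$.

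Let $y$ solve (1) with $y(0)=m(0)$. Define $\bar b$ as $b$ was defined, but with the clock of $y$. On $\Omega$ and for $s\le s_1$, (4) gives $|m-y|\le N^{-1/3}$. Consequently $b-\bar b$ and its derivative are $O(N^{-1/4})$. By item 3 of Lemma 1, $\zeta-\zeta_N(Ay)=O(N^{-3/4})$.

We may therefore replace $b$ and $\zeta$ in (16) by deterministic functions. There is a deterministic number $r_N$ such that, on $\mathcal E\cap\Omega$,
$$|X-r_N|\le N^{-c},\qquad X=\sqrt N\int_0^{s_1}\bar b\cdot dM . \tag{17}$$
If $\mathcal E\cap\Omega$ is empty there is nothing to prove. Otherwise $|\bar b(s)|\le2e^{-\delta s}$ on $[0,s_1]$.

The martingale defining $X$ has jumps of size $N^{-1/2+o(1)}$. Its predictable quadratic variation is
$$\int_0^{s_1}\frac2N\sum_i(\bar b\cdot\xi_i)^2\,[1-\sigma_i\tanh\beta h_i]\,ds . \tag{18}$$
By Lemma 1, this lies between two positive constants.

We show that (18) is asymptotically deterministic. On $\Omega$ we have $h_i=\xi_i\cdot Ay+O(N^{-1/4})$, uniformly in $i$. Moreover,
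$$\sigma_i(s)=e^{-s}\sigma_i(0)+\int_0^se^{s'-s}\tanh\beta h_i(s')\,ds'+Z_i(s).$$
The $Z_i(s)$ are centred and have variance at most $2$. They are uncorrelated, because two neurons never flip simultaneously. Their average with deterministic weights of size $N^{o(1)}$ is thus $N^{-1/2+o(1)}$ in $L^2$. Hence (18) differs from a deterministic number by $o(1)$ in probability.

The martingale central limit theorem [20] states that a martingale with uniformly vanishing jumps, whose terminal predictable variation converges in probability to a constant, is asymptotically Gaussian with that variance. For any sequence of initial states, every subsequence thus has a further subsequence along which $X$ has a non-degenerate Gaussian limit. So (17) has probability tending to zero.

This completes the proofs of Proposition 4 and of Theorems 1 and 2. ∎

## 5 Application to Sequence Memories

### 5.1 The Ordering Transition

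Let $A$ be a direct sum of $p/\ell$ copies of the $\ell\times\ell$ matrix $B_{\mu\nu}=a_{\nu-\mu}$. The real coefficients $a_j$ are fixed, and only finitely many are non-zero. The network then stores $p/\ell$ sequences of length $\ell$, and $\ell=p$ is allowed. Put
$$\hat a(\phi)=\sum_ja_je^{ij\phi},\qquad\omega_\infty=\max_\phi{\rm Re}\,\hat a(\phi).$$

**Corollary 6.** *For these matrices, (H) holds whenever $(\log N)^{1000}\le p=o(N)$. Moreover:*

1. *If $\ell/L\to\infty$, then (W) holds and $T_c=(\omega_\infty)_++o(1)$.*
2. *Let $B=a_0I+\epsilon S$, where $a_0\ge0$, $\epsilon>0$, $Se_1=0$ and $Se_j=e_{j-1}$ for $j>1$. Then (P) holds and, for every $\ell$,*
$$T_c=a_0+\epsilon\,(p/N)^{1/(2\ell)}+o(1). \tag{19}$$

*Proof.* The matrix $B$ is a compression of a convolution operator $B_\infty$ on $\mathbb Z$. Hence $\omega\le\omega_\infty$ and $\|e^{\tau B}\|\le e^{\omega_\infty\tau}$. Each column of $e^{\tau B_\infty}$ has squared norm
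$$\frac1{2\pi}\int_0^{2\pi}e^{2\tau{\rm Re}\,\hat a}\,d\phi\ge\frac{c\,e^{2\omega_\infty\tau}}{\sqrt{1+\tau}} .$$
On the middle half of the columns, the power series of $e^{\tau B}$ and $e^{\tau B_\infty}$ agree up to order $c\ell$. If $\ell\ge C(1+\tau)$ with $C$ large, the remaining terms have norm at most $e^{-c\ell}$ and are negligible. In that case
$$\ell^{-1}\|e^{\tau B}\|_2^2\ge c\,e^{2\omega_\infty\tau}/\sqrt{1+\tau}. \tag{20}$$
The ratio defining $\Lambda$ is then at most $C\sqrt{1+\tau}$. In the opposite case it is at most $\ell\le C(1+\tau)$. Thus $\Lambda\le CL^2$, which gives (H). Item 1 follows from (20), on taking $\tau=RL$ in (2) with $R$ large.

For item 2, put $z=\alpha^{1/(2\ell)}$. Since $\sqrt\alpha\le z^j$ for $j<\ell$,
$$\sqrt\alpha\,\|e^{\tau A}\|\le e^{a_0\tau}\sum_{j<\ell}\frac{(z\epsilon\tau)^j}{j!}\le e^{(a_0+\epsilon z)\tau}. \tag{21}$$
So $a_0\le T_c\le a_0+\epsilon z$, which settles subsequences with $z\to0$.

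If $z\ge c$, then $\ell\to\infty$. Keep only the corner entry of each block, and take $\epsilon\tau=(\ell-1)/z$. Stirling's formula gives
$$N^{-1/2}\|e^{\tau A}\|_2\ge e^{a_0\tau}\,z\,e^{\ell-2}/\ell .$$
Inserting this in (2) gives $T_c\ge a_0+\epsilon z-o(1)$. ∎

Item 1 says that a network of long sequences orders at the same temperature as the network with the symmetrised matrix. For the chains of item 2, the mean-field transition is at $a_0$, whatever their length.

The simplest example is a single feed-forward chain, $A=S$, with binary patterns and $(\log N)^{1000}\le p=o(N)$. At every temperature, every mean-field trajectory tends to zero. Nevertheless the stationary state is ordered for all $T<1$, with $\bar q\ge1-T-o(1)$.

For Gaussian patterns and a single chain, Theorem 1 covers every $p=o(N)$. With $p\sim b\log N$, it gives the crossover $T_c\to a_0+\epsilon e^{-1/(2b)}$.

The logarithmic scale is necessary for any shift of $T_c$. Schur triangularisation gives the bound [21]
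$$\|e^{\tau A}\|\le e^{\lambda(A)\tau}\sum_{j<p}\frac{(2a\tau)^j}{j!}.$$
As in (21), it follows that $T_c\le\lambda(A)_++2a\,\alpha^{1/(2p)}$ for every $A$. Formula (2) thus reduces to the mean-field value when $p=o(\log N)$.

### 5.2 Escape Times from a Linearly Stable Memory

Take binary patterns and blocks $B=I+\epsilon S$, with $\epsilon>0$. For $p=\ell=2$ this is the example of [5, Section 5.1]. Let $T<1$, let $m^*>0$ solve $m^*=\tanh\beta m^*$, and put $\chi^*=\beta[1-(m^*)^2]<1$.

The pure state $m^*e_1$ is a fixed point of (1), with Jacobian $\chi^*A-I$. It is linearly stable for every $T<1$ and every $\ell$. Start the network with $|m(0)-m^*e_1|\le L\sqrt\alpha$. Let $t_r$ be the first time at which $|m-m^*e_1|>r$.

**Theorem 3.** *Let $(\log N)^{1000}\le p=o(N)$, and suppose that $T_c$, given by (19), converges to $T_\infty$. For every sufficiently small fixed $r>0$, with probability tending to one:*

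1. *if $\chi^*T_\infty<1$, then $t_r\ge\exp(p^{1/3})$;*
2. *if $\chi^*T_\infty>1$, then $t_r\le C\log(N/p)$.*

*If $\ell/L\to\infty$ and $\chi^*(1+\epsilon)>1$, then*
$$\frac{t_r}{\log(N/p)}\ \longrightarrow\ \frac1{2[\chi^*(1+\epsilon)-1]} \tag{22}$$
*in probability, as $N\to\infty$ and then $r\to0$.*

*Proof.* Before time $t_r$, Lemma 3 shows that $\chi$ and all $G_\mu$ with $\mu\ne1$ lie between $g_-=\chi^*-Cr$ and $g_+=\chi^*+Cr$.

*Upper bounds on $t_r$.* Suppose that $\chi^*T_\infty>1$. For small $r$ and $\delta$, the number $T'=(1+\delta)/g_-$ is less than $T_\infty$. Choose $\tau_1\le RL$ satisfying (8), as in Section 4.1. If $t_r>\tau_1/g_-$, then $\mathcal E$ occurs. Proposition 4 therefore proves item 2.

If $\ell/L\to\infty$, then (20) allows the choice
$$\tau_1=\frac{(1+\delta)L}{2(1+\epsilon-T')}.$$
This gives the upper bound in (22).

*Lower bounds on $t_r$.* Apply Lemma 2 with $Q=I$ on each unit time interval. Up to time $\exp(p^{1/3})$, all the increments of $M$ within these intervals are at most $\Lambda^2\sqrt\alpha$, with probability tending to one.

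Let $m^\perp$ be the projection of $m$ orthogonal to $e_1$. Since $Ae_1=e_1$, we have $x_\mu=(Am^\perp)_\mu$ for $\mu\ne1$. Before $t_r$, the vector $m^\perp$ therefore solves a linear equation whose propagator is dominated entrywise by $e^{(t-s)(g_+A-I)}$. Integration by parts on each unit interval gives
$$|m^\perp(t)|\le C\Lambda^2\sqrt\alpha\int_0^{t+1}\|e^{s(g_+A-I)}\|\,ds,\qquad t\le t_r. \tag{23}$$

The drift of $m_1$ is $-m_1+\tanh\beta m_1+O(|m^\perp|)+\zeta_1$. Its first two terms are contracting near $m^*$. Hence
$$|m_1(t)-m^*|\le C\sup_{s\le t}|m^\perp(s)|+C\Lambda^2\sqrt\alpha .$$
Escape is thus impossible while the right side of (23) is $o(1)$.

If $\chi^*T_\infty<1$ and $r$ is small, (21) gives
$$\sqrt\alpha\,\|e^{s(g_+A-I)}\|\le\min\{e^{-cs},\sqrt\alpha\,e^{Cs}\}.$$
The right side of (23) is then $o(1)$ for all $t$, which proves item 1.

For (22), use $\|e^{s(g_+A-I)}\|\le e^{[g_+(1+\epsilon)-1]s}$. The right side of (23) is $o(1)$ up to time $(1-\delta)L/(2[g_+(1+\epsilon)-1])$. This gives the lower bound in (22). ∎

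Since $\chi^*\to1$ as $T\uparrow1$, item 2 applies on a whole interval of temperatures whenever $T_\infty>1$. A logarithmic escape time was found in [5] for an exactly critical model at $T=0$. Here it occurs at positive temperature, on an open set of parameters, and for a linearly stable state.

## 6 Discussion

Without detailed balance, the condition $p\ll N$ does not ensure that the attractors of the mean-field laws describe the stationary state. For the networks in Theorems 1 and 2, the transition occurs where the linear fluctuation theory of [5] first predicts fluctuations of order one. Below that temperature the network reduces its own gain. For Gaussian patterns the mean gain settles exactly at the marginal value $1/T_c$, and for binary patterns it cannot exceed that value in the limit.

Three questions remain open. For binary patterns, our lower bound requires $p$ to exceed a large power of $\log N$, although the Gaussian result shows that the effect begins at $p$ of order $\log N$. We have determined the binary order parameter only up to a constant factor. Finally, we have not treated matrices that violate (H) when $p$ grows like a power of $N$, or binary networks that satisfy neither (P) nor (W).
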